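# Functional linear model with partially observed covariate and missing responses: the cost of combining the two mechanisms

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider a functional linear model in which curves are seen on subintervals and responses are missing at random given the whole curve. The covariate is Gaussian with known law. Each mechanism alone is compatible with the usual polynomial rate of prediction, but their combination is not. With $n$ individuals and no complete curve, the minimax risk has exact order $\log\log n/(\log n)^2$, or $(\log n)^{-2}$ for sub-Gaussian errors. We obtain the order for any number of complete curves: deleting the incomplete individuals is rate optimal unless their number is exponential in a power of the number of complete ones. For bounded errors we also find the exact constant. It is given by a cheapest cover of the domain by observation windows, each priced at its reconstruction error.

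**Key words:** Functional linear model; Partially observed curves; Missing At Random; Regression imputation; Minimax risk.

## 1 Introduction

The basic regression tool for samples of curves is the functional linear model

$$Y=\theta_0+\langle\theta,X\rangle+\varepsilon. \tag{1.1}$$

Here $\langle\cdot,\cdot\rangle$ is the inner product of $L^2([0,1])$, with norm $\|\cdot\|$, and the centered error $\varepsilon$ is independent of $X$. For complete data, prediction in this model is well understood (Cardot et al., 1999; Crambes et al., 2009).

Two kinds of incomplete data have been studied. In the first, $Y$ is recorded only when an indicator $\delta$ equals 1, under the missing at random (MAR) condition

$$\mathbb P(\delta=1\mid X,Y)=p(X); \tag{1.2}$$

see Crambes and Henchiri (2019). In the second, $X$ is seen only on a random window $O$ and is reconstructed elsewhere (Kraus, 2015; Kneip and Liebl, 2020; Wang et al., 2021). Crambes, Daayeb, Gannoun and Henchiri, hereafter CDGH, combine the two. They reconstruct the curves, impute the responses and state polynomial rates. They also compare their method numerically with the deletion of incomplete individuals.

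Condition (1.2) involves the whole curve. When part of the curve is hidden, the reason why a response is missing may be hidden too. We ask what this interaction costs, and how much an incomplete individual is then worth. Suppose that the eigenvalues of $X$ decrease like $k^{-2m}$ and that $n_c$ of the $n$ curves are complete. Under the assumptions of section 2, we prove that the minimax prediction risk has order

$$\min\left\{(1+n_c)^{-2m/(2m+1)},\ \frac{\log\log n}{(\log n)^2}\right\}.$$

The closest results are multivariate. It is classical that complete cases remain valid when missingness depends only on covariates (see Little and Zhang, 2011). Risebrow and Berrett (2026) give minimax rates when covariates and responses are both missing completely at random. Ma et al. (2024) show that Gaussian tails allow estimation at logarithmic rates under bounded selection, an idea related to identification at infinity (Chamberlain, 1986). In that framework, Verchand et al. (2026) essentially obtain squared errors $(\log n)^{-2}$ for a Gaussian covariance matrix and $(\log n)^{-1}$ for regression with Gaussian errors and selection on $(X,Y)$. Caramanis et al. (2026) allow coordinatewise masking.

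The use of tails is therefore not new, and the covariance result suggests our order $(\log n)^{-2}$ when the errors are Gaussian. However, those lower bounds use mechanisms that our model excludes, and those logarithmic upper bounds use a Gaussian response. To our knowledge, the rate for an unknown error law, the comparison with complete cases and the exact constant are new.

Section 2 gives the setting and treats each mechanism alone. Section 3 contains the estimators and the main results, and section 4 an example. The proofs form the supplementary material.

## 2 Partially observed covariate

### 2.1 Curve reconstruction

Let $\mathbb G$ be the Gaussian Hilbert space spanned by the variables $X(t)$, with inner product $(u,v)=\mathbb E(uv)$ and norm $|\cdot|$. For an interval $I$, let $\mathbb G_I$ be the closed span of $\{X(t):t\in I\}$ and $P_I$ the projection onto it. An element of $\mathbb G_I$ is observed whenever $I\subset O$.

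We represent a slope by $\beta=\langle\theta,X\rangle\in\mathbb G$. The optimal reconstruction $X^\star=\mathbb E(X\mid X^O)$ from the observed part $X^O$ satisfies $\langle\theta,X^\star\rangle=P_O\beta$. For a fixed window, the reconstruction error of the signal is

$$s_O^2(\theta)=\mathbb E\langle\theta,X-X^\star\rangle^2=|\beta-P_O\beta|^2. \tag{2.1}$$

### 2.2 Assumptions

We observe $(O_i,X_i^{O_i},\delta_i,\delta_iY_i)$ for $n$ independent individuals satisfying (1.1) and (1.2). The first $n_c$ curves are complete, where $0\le n_c\le n$.

**(A.1)** The law of $X$ is known, and $\mathcal DX=\dot W$. Here $W$ is a Brownian motion and $\mathcal D=d^m/dt^m+\sum_{j<m}a_j(t)\,d^j/dt^j$, with $m\ge1$ and $a_j\in C^\infty([0,1])$. The initial conditions are centered Gaussian, possibly degenerate, and independent of $W$.

**(A.2)** The other $n-n_c$ windows are independent copies of a closed interval $O$ with known law. They are independent of all other variables and have length at most $\ell<1$.

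**(A.3)** There are constants $J,\kappa,c_0>0$ such that, for every small $\eta>0$, the interval $[\eta,1-\eta]$ is a union of at most $J$ closed intervals $I$ with $\mathbb P(I\subset O)\ge c_0\eta^\kappa$.

**(A.4)** We have $\|\theta\|\le R$ and $p_-\le p\le1$, with known $R>0$ and $0<p_-<1$. We put $\Lambda=\log(1/p_-)$.

Assumption (A.1) covers Brownian motion and its integrals, Ornstein–Uhlenbeck processes and Matérn processes of half-integer order. It makes $X^\star$ available without estimation error. Assumptions (A.2) and (A.3) hold for the windows $[A,A+7/8]$, with $A$ uniform on $[0,1/8]$, simulated by CDGH.

The intercept and the error law are unknown. For a given $\sigma>0$, we consider three nested classes of centered errors:

$$\mathcal E_1:\ \mathbb E\varepsilon^2\le\sigma^2,\qquad \mathcal E_2:\ \mathbb Ee^{t\varepsilon}\le e^{\sigma^2t^2/2}\ \text{for all }t,\qquad \mathcal E_3:\ |\varepsilon|\le\sigma.$$

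The minimax risk is

$$\mathcal R_j(n,n_c)=\inf_{\widehat\theta}\ \sup\ \mathbb E\langle\widehat\theta-\theta,X_{new}\rangle^2=\inf_{\widehat\beta}\ \sup\ \mathbb E|\widehat\beta-\beta|^2,$$

where the supremum is over $\theta_0$, $\theta$, $p$ and the error law in $\mathcal E_j$. The set $\mathcal B=\{\langle\theta,X\rangle:\|\theta\|\le R\}$ is compact and convex in $\mathbb G$. We write $B=\max_{\beta\in\mathcal B}|\beta|$ and $L=\log n$.

### 2.3 Asymptotic results

The following proposition uses standard arguments and serves as a benchmark.

**Proposition 2.1** *Assume (A.1)–(A.4), with errors in $\mathcal E_1$.*

*(i) Principal component regression on the complete cases, projected onto $\mathcal B$, has risk $O((1+n_c)^{-2m/(2m+1)})$.*

*(ii) Suppose that $p$ is constant and that $[0,1]$ is a finite union of intervals, each contained in $O$ with positive probability. Then the risk $O(n^{-2m/(2m+1)})$ is attainable with $n_c=0$.*

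## 3 Partially observed covariate and missing responses

### 3.1 Bias of regression imputation

Choose open intervals $J_1\subset(0,(1-\ell)/2)$ and $J_2\subset((1+\ell)/2,1)$ with $\mathbb P(J_1\subset O)>0$. No incomplete window meets both. Lemma S.1 provides independent standard normal variables $U\in\mathbb G_{J_1}$ and $V\in\mathbb G_{J_2}$. Each is of the form $\langle\vartheta,X\rangle$ and is independent of the curve outside its interval.

Take $Y=V+\varepsilon$ and $p=\frac{1+p_-}2+\frac{1-p_-}2\operatorname{sign}(UV)$. If $O$ misses $J_1$, then $P_OU=0$. Otherwise $P_OV=0$ and $V$ is independent of $(U,P_OU)$. Hence, for an incomplete individual,

$$\mathbb E\big[\delta\,P_OU\,(Y-\langle\theta,X^\star\rangle)\big]=\frac{1-p_-}{\pi}\,\mathbb E|P_OU|^2>0.$$

The same expectation vanishes for a complete individual, and $\mathbb E[\delta P_OU]=0$ by symmetry. So if a positive proportion of curves is incomplete, the true slope does not solve the population normal equations used for imputation, whatever the intercept.

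### 3.2 Estimation of θ and prediction

We first estimate $(u,\beta)$ for a unit vector $u\in\mathbb G_I$, from a block of $N$ individuals whose windows contain $I$. We write $u_i$ for the value of $u$ on individual $i$.

For the classes $\mathcal E_2$ and $\mathcal E_3$, choose $z,t>0$ and $b\in\mathbb G_I$, and set

$$\widehat c(u)=(u,b)+\frac1{2zt}\log\frac{\sum_i\delta_i\exp\{zu_i+t(Y_i-b_i)\}}{\sum_i\delta_i\exp\{-zu_i+t(Y_i-b_i)\}}, \tag{3.1}$$

with $\widehat c(u)=0$ if the block contains no response.

For $\mathcal E_1$, exponential moments of $Y$ need not exist. We use instead

$$\Psi(j,t)=\mathbb E\big[\delta\exp(ju-j^2/2+\mathrm itY)\big]. \tag{3.2}$$

Let $K=\lfloor\log N/(4\log\log N)\rfloor$ and $\tau=1/\sigma$. Consider the grid formed by the integers $|j|\le\frac12\sqrt{\log N}$ and the points $t=\tau l/K$, $0\le l\le K$. Choose an admissible model (intercept, slope $\beta'$, function $p'$ and error law) minimizing, up to $N^{-1/4}$, the largest difference on this grid between its transform (3.2) and the empirical one. Set $\widehat c(u)=(u,\beta')$. Searching in a countable family whose transforms are dense on the grid makes this choice measurable.

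We combine directions by medians, in the spirit of Lugosi and Mendelson (2019). Let $\mathcal N\subset\mathcal B$ be a minimal $L^{-2}$-net. For each $I$ in a finite family of intervals, form $\lceil L^3\rceil$ disjoint blocks of size $N$, and let $\widetilde c(u)$ be the median of the block estimates. Let $\mathcal U_I$ consist of the normalized nonzero vectors $P_I(\beta'-\beta'')$ with $\beta',\beta''\in\mathcal N$. Given radii $r_I$, specified in the proofs, put

$$S=\big\{\beta'\in\mathcal N:\ |(u,\beta')-\widetilde c(u)|\le r_I+L^{-2}\text{ for all }I\text{ and all }u\in\mathcal U_I\big\}. \tag{3.3}$$

The estimator $\widehat\beta=\langle\widehat\theta,X\rangle$ is the center of the smallest ball containing $S$. It is set to zero if $S$ is empty or the blocks cannot be filled.

### 3.3 Asymptotic results

**Theorem 3.1** *Under (A.1)–(A.4), for $n$ large and uniformly in $0\le n_c\le n$,*

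$$\mathcal R_1(n,n_c)\asymp\min\left\{(1+n_c)^{-\frac{2m}{2m+1}},\ \frac{\log\log n}{(\log n)^2}\right\},$$

$$\mathcal R_2(n,n_c)\asymp\mathcal R_3(n,n_c)\asymp\min\left\{(1+n_c)^{-\frac{2m}{2m+1}},\ \frac1{(\log n)^2}\right\}.$$

*The same orders hold when $X_{new}$ is replaced by its reconstruction $X^\star_{new}$ from an independent window.*

Without complete curves, the slope can thus be estimated consistently, but no method has a polynomial rate uniformly over the mechanisms (1.2). This applies in particular to the rate in Theorem 3.3 of CDGH. Comparing the two terms of each minimum gives the next statement.

**Corollary 3.2** *Let $n_c\to\infty$. The complete-case rate $n_c^{-2m/(2m+1)}$ is minimax over $\mathcal E_1$ if and only if*

$$\log n=O\big(n_c^{m/(2m+1)}\sqrt{\log n_c}\big).$$

*For $\mathcal E_2$ and $\mathcal E_3$, the condition is $\log n=O(n_c^{m/(2m+1)})$.*

For the exact constant we need one more assumption.

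**(A.5)** The window $O$ takes finitely many values, each of positive length and positive probability. Together they cover $[0,1]$, but no two of them do.

Define

$$\mathcal C(\theta)=\min\Big\{\sum_{O\in\mathcal F}s_O^2(\theta):\ \mathcal F\text{ is a family of possible windows covering }[0,1]\Big\}.$$

**Theorem 3.3** *Under (A.1)–(A.5),*

$$\lim_{n\to\infty}(\log n)^2\,\mathcal R_3(n,0)=\frac{\Lambda^2}{2}\max_{\|\theta\|\le R}\mathcal C(\theta).$$

The constant depends neither on $\sigma$ nor on the frequencies of the windows.

**Remark 1** The lower bounds hold with known intercept and a single known error law. For $\mathcal E_2$ this law may be Gaussian, and in Theorem 3.3 it is arbitrary. The proof of Theorem 3.3 applies to any closed ball of slopes with positive radius, so $\Lambda^2\mathcal C(\theta)/2$ is also the local minimax constant at $\theta$.

**Remark 2** The upper bounds use the Gaussian law of $X$. We do not claim that (3.3) can be computed efficiently, and we do not determine the constants for $\mathcal E_1$ and $\mathcal E_2$.

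## 4 Example

Let $X$ be a Brownian motion and $\theta\equiv1$. Given the curve on $[a,b]$, the reconstruction error is a Brownian bridge on $[0,a]$ and an independent Brownian motion on $[b,1]$. Hence $s^2_{[a,b]}=a^3/12+(1-b)^3/3$.

If the windows divide $[0,1]$ into $J\ge3$ equal parts, all of them are needed in a cover, and $\mathcal C(\theta)=5(J-1)^2/(48J)$. For bounded errors, the local minimax risk is therefore equivalent to

$$\frac{5(J-1)^2}{96J}\left(\frac{\log(1/p_-)}{\log n}\right)^2.$$

With the same windows and constant $p$, the risk is $O(n^{-2/3})$.

## References

von Bahr, B. and Esseen, C.-G. (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Ann. Math. Statist.*, **36**, 299–303.

Boas, R. P. (1954). *Entire functions*. Academic Press.

Caramanis, C., Kalavasis, A. and Kouridakis, A. (2026). Statistical obstructions and algorithms in learning with partial missingness. arXiv:2612.36050.

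Cardot, H., Ferraty, F. and Sarda, P. (1999). Functional linear model. *Statist. Probab. Lett.*, **45**, 11–22.

Chamberlain, G. (1986). Asymptotic efficiency in semi-parametric models with censoring. *J. Econometrics*, **32**, 189–218.

Crambes, C., Daayeb, C., Gannoun, A. and Henchiri, Y. Functional linear model with partially observed covariate and missing values in the response. Preprint hal-03083293.

Crambes, C. and Henchiri, Y. (2019). Regression imputation in the functional linear model with missing values in the response. *J. Statist. Plann. Inference*, **201**, 103–119.

Crambes, C., Kneip, A. and Sarda, P. (2009). Smoothing splines estimators for functional linear regression. *Ann. Statist.*, **37**, 35–72.

Diakonikolas, I., Kane, D. M. and Stewart, A. (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *Proc. FOCS*, 73–84.

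Gassiat, É., Le Corff, S. and Lehéricy, L. (2022). Deconvolution with unknown noise distribution is possible for multivariate signals. *Ann. Statist.*, **50**, 303–323.

Janson, S. (1997). *Gaussian Hilbert spaces*. Cambridge University Press.

Kneip, A. and Liebl, D. (2020). On the optimal reconstruction of partially observed functional data. *Ann. Statist.*, **48**, 1692–1717.

Kraus, D. (2015). Components and completion of partially observed functional data. *J. R. Stat. Soc. B*, **77**, 777–801.

Little, R. J. and Zhang, N. (2011). Subsample ignorable likelihood for regression analysis with missing data. *Appl. Statist.*, **60**, 591–605.

Lugosi, G. and Mendelson, S. (2019). Sub-Gaussian estimators of the mean of a random vector. *Ann. Statist.*, **47**, 783–794.

Ma, T., Verchand, K. A., Berrett, T. B., Wang, T. and Samworth, R. J. (2024). Estimation beyond missing (completely) at random. arXiv:2410.10704.

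Risebrow, B. M. and Berrett, T. B. (2026). Semi-supervised linear regression with missing covariates. arXiv:2602.13729.

Tsybakov, A. B. (2009). *Introduction to nonparametric estimation*. Springer.

Verchand, K. A., Pensia, A., Haque, S. and Kuditipudi, R. (2026). High-dimensional estimation with missing data: statistical and computational limits. arXiv:2603.16712.

Wang, Y., Lai, T., Jiang, B., Kong, L. and Zhang, Z. (2021). Functional linear regression for partially observed functional data. arXiv:2112.09784.

# Supplementary material: Proofs

Constants $C$ do not depend on $n$, $n_c$ or the unknown parameters.

## Preliminary lemmas

**Lemma S.1**

*(a) Let $I_1,\dots,I_r$ be consecutive intervals with union $I$. Every $\xi\in\mathbb G_I$ is an orthogonal sum $\sum_l\xi^{(l)}$ with $\xi^{(l)}\in\mathbb G_{I_l}$. Consequently $|\xi|^2\le\sum_{I'}|P_{I'}\xi|^2$ for every finite cover of $I$ by intervals $I'$.*

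*(b) For $f\in C_c^\infty(0,1)$, the variable $u_f=\int\mathcal Df\,dW=\langle\mathcal D^*\mathcal Df,X\rangle$ satisfies $(u_f,X(t))=f(t)$. It belongs to $\mathbb G_I$ if $f$ is supported in $I$, and it is orthogonal to $\mathbb G_I$ if $f$ vanishes on $I$. Disjoint supports give orthogonal variables. If $f$ is a fixed bump rescaled to width of order $1/k$, then $\|\mathcal D^*\mathcal Df\|\le Ck^m|u_f|$.*

*(c) The eigenvalues of $X$ satisfy $\lambda_k\le Ck^{-2m}$.*

*Proof.* (a) The increments of $W$ on $I_l$ belong to $\mathbb G_{I_l}$ and are independent of the past of $X$. Together with $X,\dots,X^{(m-1)}$ at the left end of $I_l$, they determine $X$ on $I_l$ linearly. So $\mathbb G_I$ is the orthogonal sum of $\mathbb G_{I_1}$ and the spaces of increments on $I_2,\dots,I_r$. For a cover, subdivide at all endpoints and use $|P_{I'}\xi|^2\ge\sum_{I_l\subset I'}|\xi^{(l)}|^2$.

(b) The two expressions for $u_f$ agree by integration by parts. The function $g(t)=(u_f,X(t))$ solves $\mathcal Dg=\mathcal Df$ with zero initial conditions, so $g=f$. Gronwall's inequality gives $\|f\|_{H^m}\le C\|\mathcal Df\|=C|u_f|$, and scaling gives $\|f\|_{H^{2m}}\le Ck^m\|f\|_{H^m}$.

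(c) By the same differential equation, $\xi\mapsto(\xi,X(\cdot))$ is bounded from $\mathbb G$ into the Sobolev space $H^m$. The embedding of $H^m$ in $L^2$ has singular values $O(k^{-m})$. ∎

**Lemma S.2** *Suppose that each block estimate is within $r_I$ of $(u,\beta)$ with probability at least $3/4$. Then, with probability $1-o(L^{-2})$,*

$$|\widehat\beta-\beta|\le\frac{\operatorname{diam}S}{\sqrt2}+L^{-2},\qquad |P_I(\beta'-\beta'')|\le2r_I+2L^{-2}\quad\text{for all }\beta',\beta''\in S.$$

*Proof.* Lemma S.1(c) gives $\log\#\mathcal N=O(L^2\log L)$. By Hoeffding's inequality, each median fails to be within $r_I$ with probability at most $e^{-L^3/8}$. By a union bound, $S$ contains the net point nearest to $\beta$ with the stated probability.

The first inequality then follows from Jung's theorem: the smallest ball containing a finite subset of a Hilbert space has radius at most its diameter divided by $\sqrt2$, and its center lies in the convex hull. For the second, use (3.3) with $u$ proportional to $P_I(\beta'-\beta'')$. ∎

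For $h$ in the complexification of $\mathbb G$, put $M(h)=\mathbb E[p(X)\exp(h-\mathbb Eh^2/2)]$. This function is entire along complex lines, and

$$p_-\le M(h)\le1\quad\text{for real }h,\qquad |M(h)|\le e^{|\operatorname{Im}h|^2/2}. \tag{S.1}$$

**Lemma S.3** *Fix $0<\alpha\le1$ and let $\xi_\pm=\pm zu+t(\beta-b)$. If*

$$N^{-\alpha}\exp\{\alpha(1+\alpha)|\xi_\pm|^2/2\}\ \mathbb Ee^{(1+\alpha)t\varepsilon}\to0 \tag{S.2}$$

*uniformly, then the estimator (3.1) satisfies, uniformly, $|\widehat c(u)-(u,\beta)|\le(\Lambda+o_P(1))/(2zt)$.*

*Proof.* The summands $W_\pm$ in (3.1) have means $\mathbb Ee^{t(\theta_0+\varepsilon)}\,e^{|\xi_\pm|^2/2}M(\xi_\pm)$. By (S.1), $\log(\mathbb EW_+/\mathbb EW_-)$ is within $\Lambda$ of $2zt(u,\beta-b)$.

Independent centered variables satisfy $\mathbb E|\sum\zeta_i|^{1+\alpha}\le2\sum\mathbb E|\zeta_i|^{1+\alpha}$ (von Bahr and Esseen, 1965). So the relative error of each sample mean has $(1+\alpha)$th moment at most $CN^{-\alpha}\mathbb EW_\pm^{1+\alpha}/(\mathbb EW_\pm)^{1+\alpha}$. Since $\mathbb Ee^{t\varepsilon}\ge1$, this is at most a constant times the left side of (S.2). ∎

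The next lemma removes the error law by cross-multiplication and then continues analytically. Gassiat et al. (2022) use this strategy for deconvolution with unknown noise.

**Lemma S.4** *Uniformly over $\mathcal E_1$, the estimator based on (3.2) is within $C\sqrt{\log\log N}/\log N$ of $(u,\beta)$ with probability tending to one.*

*Proof.* On the grid, the empirical transform has variance at most $e^{j^2}/N\le N^{-3/4}$. By Chebyshev's inequality and a union bound, the true and fitted transforms satisfy $|\Psi-\Psi'|\le3N^{-1/4}$ on the grid with probability tending to one. We work on this event. By symmetry we may assume $D=(u,\beta-\beta')\ge0$.

If $\chi$ is the characteristic function of $\theta_0+\varepsilon$, then

$$\Psi(j,t)=\chi(t)\,e^{\mathrm itj(u,\beta)-t^2|\beta|^2/2}\,M(ju+\mathrm it\beta),$$

and $|\chi|\ge1/2$ on $[0,\tau]$. Fix $j\ge1$ in the grid, put $a=jD$, and define the entire function

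$$F(\zeta)=e^{a\zeta}M(ju+\zeta\beta)M'(-ju+\zeta\beta')-e^{-a\zeta}M(-ju+\zeta\beta)M'(ju+\zeta\beta'),$$

where $M'$ is built from $p'$. Since $|\Psi|,|\Psi'|\le1$, we have

$$|\Psi(j,t)\Psi'(-j,t)-\Psi(-j,t)\Psi'(j,t)|\le6N^{-1/4}.$$

Hence $|F|\le CN^{-1/4}$ at the $K+1$ nodes $\mathrm i\tau l/K$. Moreover (S.1) gives $|F(\zeta)|\le2e^{a|\zeta|+B^2|\zeta|^2}$.

Let $T=\sqrt K/(8B)$, which exceeds $\tau$ for large $N$. The absolute values at $T$ of the Lagrange basis polynomials have sum at most

$$\sum_{l=0}^K\frac{(2T)^K}{(\tau/K)^K\,l!\,(K-l)!}\le(4eT/\tau)^K.$$

Writing the interpolation remainder as a Cauchy integral over $|\zeta|=5T$, we obtain

$$|F(T)|\le CN^{-1/4}(4eT/\tau)^K+C\,2^{-K}e^{5aT+25K/64}.$$

The first term is $N^{-1/8+o(1)}$. The second tends to zero uniformly for $a\le2B+1$. On the other hand, (S.1) gives $F(T)\ge p_-^2e^{aT}-1$. So for large $N$,

$$jD\le2B+1\quad\Longrightarrow\quad jD\le\frac{2\Lambda+\log2}{T}\le1.$$

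Since $D\le2B$, induction on $j$ gives the conclusion of this implication for every positive $j$ in the grid. The largest one yields $D\le C/\sqrt{K\log N}$. ∎

The last lemma is a moment-matching construction of the type used by Diakonikolas et al. (2017). Its norms refer to a standard normal variable $V$. Let $f_a(v)=e^{-av-a^2/2}-1$, so that $V+a$ is standard normal under the weight $1+f_a(V)$.

**Lemma S.5** *For each integer $K\ge1$ there are jointly measurable functions $\psi_a$, $|a|\le K^{-1/2}$, such that $\psi_a-f_a$ is orthogonal to all polynomials of degree at most $K$, and*

$$\|\psi_a\|_\infty\le C|a|\sqrt K,\qquad\|\psi_a-\psi_{a'}\|_2\le C|a-a'|,\qquad\|\psi_a-f_a\|_1\le Ce^{-K/5}.$$

*Proof.* A polynomial $Q$ of degree at most $K$ satisfies $\|Q\|_4\le3^{K/2}\|Q\|_2$ (Janson, 1997, Chapter 5). By Hölder's inequality, $\|Q\|_2\le3^K\|Q\|_1$. Let $H_0,\dots,H_K$ be the orthonormal Hermite polynomials. The Hahn–Banach theorem gives functions $g_j$ with $\|g_j\|_\infty\le3^K$ and $\mathbb E(g_jH_l)=1_{\{j=l\}}$ for $j,l\le K$. Set

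$$\psi_a=f_a1_{\{|v|\le4\sqrt K\}}+\sum_{j=0}^K\mathbb E\big[f_aH_j1_{\{|V|>4\sqrt K\}}\big]\,g_j.$$

The orthogonality holds by construction. We have $\|f_a-f_{a'}\|_4\le C|a-a'|$ and $\mathbb P(|V|>4\sqrt K)^{1/4}\le Ce^{-2K}$. So between $a$ and $a'$, the sum changes in supremum norm by at most

$$C|a-a'|\,6^Ke^{-2K}\le C|a-a'|\,e^{-K/5}.$$

Since $f_0=0$, the three bounds follow. ∎

## Proof of Proposition 2.1

Let $\xi_1,\xi_2,\dots$ be the standardized principal component scores.

(i) For $N=n_c\ge1$, take $k=\lfloor N^{1/(2m+1)}\rfloor$ and $\xi=(1,\xi_1,\dots,\xi_k)^\top$. The part $e$ of $\beta$ orthogonal to $\xi$ satisfies $|e|^2\le Ck^{-2m}$.

The matrix $N^{-1}\sum\delta\xi\xi^\top$ has mean at least $p_-\mathrm{Id}$, and its entries have centered fourth moments $O(N^{-2})$. So its smallest eigenvalue exceeds $p_-/2$ outside an event of probability $O(k^4/N^2)=O(k/N)$.

The vector $N^{-1}\sum\delta\xi(e+\varepsilon)$ has total variance $O(k/N)$. By Bessel's inequality, its mean has norm at most $|e|$. Least squares followed by projection onto $\mathcal B$ therefore has risk $O(k/N+k^{-2m})$.

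(ii) By Lemma S.1(a), each $\xi_l$ is a sum of a bounded number of terms of norm at most one, each observed with probability bounded below. Since $p$ is constant, sample covariances of these terms with $Y$ estimate $(\xi_l,\beta)$ with mean square error $O(1/n)$. Keeping $k\asymp n^{1/(2m+1)}$ coefficients gives the result. ∎

## Proof of Theorem 3.1

**Upper bounds.** By Proposition 2.1(i), it suffices to obtain the logarithmic terms when $n_c\le n/2$. Use the intervals of (A.3) with $\eta=L^{-2}$. Outside an event of probability $o(L^{-2})$, the blocks can be filled with a deterministic size $N$ such that $\log N\sim L$.

For $\mathcal E_1$, Lemma S.4 allows $r_I=C\sqrt{\log L}/L$. For $\mathcal E_2$, apply Lemma S.3 with $\alpha=1$, $b=0$ and $z=t=\gamma\sqrt{\log N}$. Condition (S.2) holds for small $\gamma$, which allows $r_I=C/L$.

Let $\Delta=\langle\vartheta,X\rangle$ be a difference of two points of $S$, with $\|\vartheta\|\le 2R$. Restricting $\vartheta$ to $[\eta,1-\eta]$ changes $\Delta$ by at most $C\sqrt\eta=C/L$. Lemma S.1(a) then gives $|\Delta|\le C\max_I|P_I\Delta|+C/L$. Since the loss is bounded, Lemma S.2 gives the required risk. Replacing $X_{new}$ by $X^\star_{new}$ can only decrease the loss.

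**Lower bounds.** *Step 1: error laws.* For $\mathcal E_1$, take $K=\lceil5L/\log L\rceil$ and the density $g(x)\propto(\sin(\nu x)/x)^4$, with $\nu$ large enough for the variance to be at most $\sigma^2$. This function has exponential type $4\nu$, so Bernstein's inequality gives $\|g^{(j)}\|_{L^1}\le(4\nu)^j$ (Boas, 1954, Chapter 11).

For the other classes, take $K=\lceil10L\rceil$ and $g(x)\propto\cos^2(\pi x/2\sigma)1_{\{|x|\le\sigma\}}$. A Gaussian density also works for $\mathcal E_2$. In all cases $\sqrt g\in H^1(\mathbb R)$.

Fix $0<b\le1$, and suppose that $\|\psi_a\|_\infty\le1$. We claim that

$$\text{under the weight }1+\psi_a(V),\text{ the law of }b(V+a)+\varepsilon\text{ is within }Cn^{-2}\text{ of the unweighted law of }bV+\varepsilon \tag{S.3}$$

in total variation. The difference of the two laws is $\mu*g$, where $\mu$ is the image of $(\psi_a-f_a)\,d\mathbb P_V$ under $v\mapsto b(v+a)$. For $K=\lceil10L\rceil$, the claim is the last bound of Lemma S.5.

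For $\mathcal E_1$, the measure $\mu$ annihilates polynomials of degree at most $K$, and $\int|x|^{K+1}d|\mu|\le(CK)^{(K+1)/2}$. Taylor's formula in $L^1$ gives

$$\|\mu*g\|_{L^1}\le\frac{(4\nu)^{K+1}(CK)^{(K+1)/2}}{(K+1)!}\le\Big(\frac{C'}K\Big)^{(K+1)/2}=n^{-5/2+o(1)}.$$

This proves (S.3).

*Step 2: hypotheses.* For a small constant $\gamma$, let

$$k=\lceil(1+n_c)^{1/(2m+1)}\rceil,\qquad\rho=\gamma\min\{k^{-m},(KL)^{-1/2}\}.$$

Take $J_1,J_2$ as in section 3.1. By Lemma S.1(b), $k$ disjoint rescaled bumps in $J_1$ give orthonormal variables $u_1,\dots,u_k$, and a fixed bump in $J_2$ gives a unit variable $V$. For $\omega\in\{-1,1\}^k$, put

$$U_\omega=\frac1{\sqrt k}\sum_l\omega_lu_l,\qquad\beta_\omega=b(V+\rho U_\omega),\qquad p_\omega=\frac{1+p_-}2\big(1+\psi_{a_\omega}(V)\big),$$

where $a_\omega$ is $\rho$ times $U_\omega$ clipped to $[-2\sqrt L,2\sqrt L]$. Take $\theta_0=0$.

The slopes have norm at most $Cb(1+\rho k^m)$, which is at most $R$ for a small fixed $b$. Since $|a_\omega|\sqrt K\le2\gamma$, the functions $p_\omega$ stay in a fixed compact subset of $(p_-,1)$ when $\gamma$ is small.

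*Step 3: incomplete individuals.* If $O$ misses $J_1$, then $U_\omega$ is standard normal and independent of $(X^O,V)$. The law of the observation therefore does not depend on $\omega$.

Otherwise $O$ misses $J_2$, and $V$ is independent of $(X^O,U_\omega)$. Condition on this pair. The probability of $\delta=1$ is $(1+p_-)/2$, because $\mathbb E\psi_a(V)=0$. Outside an event of probability at most $2n^{-2}$ we have $a_\omega=\rho U_\omega$, and (S.3) applies to the law of $Y$ given $\delta=1$. So the law of the observation is within $Cn^{-2}$ of one that does not depend on $\omega$.

*Step 4: complete individuals.* Let $\omega$ and $\omega'$ differ in one coordinate. By Lemma S.5 and since $\sqrt g\in H^1$, the squared Hellinger distance for one complete individual is at most

$$C\,\mathbb E(p_\omega-p_{\omega'})^2+C|\beta_\omega-\beta_{\omega'}|^2\le C\rho^2/k.$$

The total variation distance between the two full samples is therefore at most $C(n_c\rho^2/k)^{1/2}+C/n\le C\gamma+C/n$. This is at most $1/2$ for small $\gamma$ and large $n$.

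By Assouad's lemma (Tsybakov, 2009, Theorem 2.12), any estimator of $\omega$ then makes at least $k/4$ sign errors in expectation at some vertex. Each sign error in $(\widehat\beta,u_l)$ costs at least $b^2\rho^2/k$. So the risk is at least $b^2\rho^2/4$, which has the announced order in each case. Since all $u_l$ belong to $\mathbb G_{J_1}$, this bound multiplied by $\mathbb P(J_1\subset O)$ holds for $X^\star_{new}$. ∎

## Proof of Theorem 3.3

**Upper bound.** Fix a small $\eta>0$. Applied to half of the sample, the previous estimator gives $\widetilde\beta$ with $|\widetilde\beta-\beta|\le\eta^2$ with probability $1-o(L^{-2})$. Condition on such a value. Then $\widetilde s_O=|\widetilde\beta-P_O\widetilde\beta|+\eta$ lies between $s_O$ and $s_O+2\eta$.

On the other half, use (3.1) on each possible window, with

$$b=P_O\widetilde\beta,\qquad z^2=(1-3\eta)\log N,\qquad t=z/\widetilde s_O.$$

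Then

$$|\xi_\pm|^2\le(z+t\eta^2)^2+t^2s_O^2\le2(1+2\eta)z^2\le2(1-\eta)\log N.$$

With $\alpha=\eta$, the left side of (S.2) is at most $N^{-\eta^3}e^{2\sigma t}$, which tends to zero. So we may take $r_O=(\Lambda+\eta)\widetilde s_O/(2z^2)$.

By Lemmas S.1(a) and S.2, every cover $\mathcal F$ satisfies $(\operatorname{diam}S)^2\le\sum_{O\in\mathcal F}(2r_O+2L^{-2})^2$. Choosing the cheapest cover for $\theta$ gives, uniformly,

$$L^2\,\mathbb E|\widehat\beta-\beta|^2\le\tfrac12\Lambda^2\mathcal C(\theta)+C\eta+o(1).$$

**Lower bound.** We build many slopes with mutually orthogonal perturbations, and signed weights under which their observed laws agree exactly. We then show that these weights are admissible outside a negligible set.

*Step 1: slopes.* The endpoints of the windows cut $[0,1]$ into cells $I_l=[x_{l-1},x_l]$. Call two cells *separated* if no window contains both. By (A.5), the longest window containing 0 is disjoint from the longest window containing 1. So the first cell, the last cell and a cell between these two windows are pairwise separated. Moreover, every cell is separated from the first or from the last.

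Since $\mathcal C$ is continuous, it suffices to consider $\theta$ with $\|\theta\|<R$ that does not vanish almost everywhere on any cell. We have $(u_f,\beta)=\langle f,\theta\rangle$, so there are bump variables $v_1,v_2,v_3$ in the three cells above with $(v_r,\beta)=1$. For each window, some $v_r$ is orthogonal to $\mathbb G_O$, and hence $s_O>0$.

Let $D(x)$ be the least cost of covering $[0,x]$, with $D(0)=0$, and put $\mu_l=D(x_l)-D(x_{l-1})\ge0$. For a window $O=[a,b]$ we have $D(b)\le D(a)+s_O^2$. Hence, writing $\mathcal C=\mathcal C(\theta)$,

$$\sum_l\mu_l=\mathcal C,\qquad\sum_{I_l\subset O}\mu_l\le s_O^2.$$

Fix an integer $k\ge2$. In each cell, choose orthonormal bump variables $u_{l1},\dots,u_{lk}$ orthogonal to $\beta,v_1,v_2,v_3$. Set

$$\Delta_j=\sum_l\sqrt{\mu_l}\,u_{lj},\qquad\beta_j=\beta+\rho\Delta_j,\qquad j=1,\dots,k.$$

For small $\rho$, these slopes belong to $\mathcal B$. The $\Delta_j$ are orthogonal with squared norm $\mathcal C$, and

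$$P_O\Delta_j\perp\beta,\qquad|P_O(\Delta_j-\Delta_{j'})|\le\sqrt2\,s_O. \tag{S.4}$$

Let $\mathbb F$ be the finite-dimensional span of $\beta$ and all the $P_O\beta$, $u_{lj}$ and $v_r$. Let $\mathbb F_O$ be the image of $\mathbb G_O$ under the projection onto $\mathbb F$. An element of $\mathbb F$ orthogonal to $\mathbb G_O$ is orthogonal to $\mathbb F_O$. So the projections of $\beta$ and $\Delta_j$ onto $\mathbb F_O$ are $P_O\beta$ and $P_O\Delta_j$.

*Step 2: polynomial identities.* Fix $i\in\{1,\dots,k\}$. Consider functions of $(h,t,\rho)$, where $h\in\bigcup_O\mathbb F_O$ and $t,\rho\in\mathbb R$. Put

$$x=h+t\beta_i,\qquad w_j=t(h,\Delta_j),\qquad w=(w_1,\dots,w_k).$$

Let $\mathcal A$ be the algebra of those functions that can be written as polynomials in $(x,\rho)$.

Write $d_r=(h,v_r)$ and $t_r=(x,v_r)=t+d_r$. Separation gives $d_rd_{r'}=0$ for $r\ne r'$. It also gives, for each $u=u_{lj}$, an index $r$ such that $(h,u)d_r=0$ identically. With this index, define

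$$q_{v_1}=\tfrac12(t_1t_2+t_1t_3-t_2t_3),\qquad q_u=(x,u)t_r-(\beta_i,u)q_{v_r},$$

where $q_{v_2}$ and $q_{v_3}$ are defined symmetrically. Extend by linearity to $y$ in the span of the $u_{lj}$ and $v_r$. Each $q_y$ is a quadratic form in $x$ with coefficients polynomial in $\rho$, and expanding shows that

$$q_y=t(h,y)+\tfrac12t^2(\beta_i,y). \tag{S.5}$$

In particular, $q_i:=q_{\Delta_i}=w_i+\rho\,\mathcal Ct^2/2$.

Let $\mathcal I=\{f\in\mathcal A:tf\in\mathcal A\}$. Since $t^2=(t_1+t_2)t-t_1t_2$, this is an ideal of the ring $\mathcal A[t]$. That ring contains every linear form in $h$. If $y\perp\beta_i$, then $(h,y)=(x,y)$, and (S.5) shows that $(h,y)\in\mathcal I$. Applying this to $y=v_1-v_2$ and to $y=\Delta_j-(\Delta_j,\beta_i)v_1$, we get, modulo $\mathcal I$,

$$(h,\Delta_j)(h,\Delta_{j'})\equiv(\Delta_j,\beta_i)(\Delta_{j'},\beta_i)\,d_1d_2=0.$$

So every monomial in $w$ of degree at least two belongs to $\mathcal A$. For each polynomial $G$ without linear terms, there is therefore a polynomial $Q_i$ such that

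$$G(w)=Q_i(h+t\beta_i,\rho). \tag{S.6}$$

*Step 3: bounds on a ball.* Fix $0<\eta<1$, and let

$$\mathcal K=\{y\in\mathbb F:|y|^2\le\sqrt2\,\Lambda(1-\eta)\},\qquad\mathcal V=\bigcup_O(\mathbb F_O+\mathbb R\beta).$$

If $y=h+t\beta\in\mathcal K$ with $h\in\mathbb F_O$, then $|y|^2=|h+tP_O\beta|^2+t^2s_O^2$. Hence $w$ stays in a compact set, and (S.4) gives

$$|w_j-w_{j'}|\le\sqrt2\,|t|\,s_O\,|h+tP_O\beta|\le|y|^2/\sqrt2\le\Lambda(1-\eta).$$

Polynomials without linear terms form an algebra that contains the constants and separates points. By the Stone–Weierstrass theorem, we can choose $G$ uniformly close to $\exp(\min_jw_j-\eta\Lambda/2)$ on this compact set. We use the same $G$ for every $i$. On $\mathcal V\cap\mathcal K$, the function

$$\Phi_i(y)=Q_i(y,0)\,e^{-q_i(y,0)}$$

equals $G(w)e^{-w_i}$. Its values there lie in a compact subinterval of $(p_-,1)$.

We now extend this property to all of $\mathcal K$. Let $N_i(x,\rho)$ be the product over $O$ of the Gram determinants of the projections of $x$ and $\beta_i$ onto $\mathbb F\ominus\mathbb F_O$. This polynomial vanishes when $x=h+t\beta_i$, so adding a multiple of it to $Q_i$ preserves (S.6). The zero set of $N_i(\cdot,0)$ is exactly $\mathcal V$.

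Every continuous function on $\mathcal K$ that vanishes on $\mathcal V$ is a uniform limit of polynomial multiples of $N_i(\cdot,0)$. Indeed, one approximates it by a function vanishing near $\mathcal V$, divides by $N_i(\cdot,0)$, and applies Weierstrass' theorem. We apply this to $(\overline\Phi_i-\Phi_i)e^{q_i(\cdot,0)}$, where $\overline\Phi_i$ is $\Phi_i$ clipped to the subinterval above. After modifying $Q_i$, we may thus assume that

$$p_-<\min_{\mathcal K}\Phi_i\le\max_{\mathcal K}\Phi_i<1. \tag{S.7}$$

*Step 4: exact matching.* Take

$$\rho=\frac{\Lambda(1-\eta)}{\sqrt2\,(1+\eta)L}.$$

Let $Z$ be the standard Gaussian vector formed by an orthonormal basis of $\mathbb F$. It is a function of $X$. Use this basis for coordinates, and let $\varphi$ be the density of $Z$. For small $\rho$, let $\varphi_i$ be the centered Gaussian density with Laplace transform $\exp\{|x|^2/2-\rho q_i(x,\rho)\}$. Define a signed weight $\widetilde p_i$ by

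$$\widetilde p_i\,\varphi=Q_i(-\sqrt\rho\,\nabla,\rho)\,\varphi_i.$$

For $x=h+t\beta_i$ with $h\in\mathbb F_O$, integration by parts gives

$$\mathbb E\big[\widetilde p_i(Z)e^{h+t\beta_i}\big]=Q_i(\sqrt\rho\,x,\rho)\,e^{|x|^2/2-\rho q_i(x,\rho)}=G(\rho w)\,e^{|h+t\beta|^2/2}.$$

The second equality uses (S.6) at $(\sqrt\rho\,h,\sqrt\rho\,t,\rho)$, together with

$$|x|^2=|h+t\beta|^2+2\rho w_i+\rho^2\mathcal Ct^2.$$

The result does not depend on $i$. This remains true for $h\in\mathbb G_O$, because the component of $h$ orthogonal to $\mathbb F$ is independent of $Z$. So for each window, the signed law of $(X^O,\beta_i)$ under the weight $\widetilde p_i$ does not depend on $i$.

*Step 5: admissible weights.* Differentiating $\varphi_i$ shows that $\widetilde p_i(y/\sqrt\rho)\to\Phi_i(y)$ uniformly on $\mathcal K$ as $\rho\to0$. By (S.7), for large $n$, we have $p_-\le\widetilde p_i(z)\le1$ whenever $|z|^2\le2(1+\eta)L$.

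The function $\widetilde p_i\varphi$ is a polynomial of fixed degree with bounded coefficients, multiplied by a Gaussian density whose covariance tends to the identity. Its absolute integral outside that ball is therefore $o(1/n)$. Let $p_i$ be $\widetilde p_i$ clipped to $[p_-,1]$. Then $\mathbb E|p_i(Z)-\widetilde p_i(Z)|=o(1/n)$.

Consider the models $(\beta_i,p_i)$, with $\theta_0=0$ and any common error law. By Step 4, their observed laws on $\{\delta=1\}$ agree up to $o(1/n)$ in total variation. The same holds on $\{\delta=0\}$, because the law of $X^O$ is common to all models. The laws of the $k$ samples are thus within $o(1)$ of each other.

Projecting an estimator onto the convex hull of the $\beta_i$ does not increase its loss, and makes that loss $O(\rho^2)$. Its average risk over the $k$ models is therefore at least

$$\min_{y\in\mathbb G}\frac1k\sum_{i=1}^k|y-\beta_i|^2-o(\rho^2)=\rho^2\,\mathcal C\,(1-1/k)-o(\rho^2).$$

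Multiply by $L^2$ and let $n\to\infty$. Then let $k\to\infty$ and $\eta\to0$. This gives the lower bound $\Lambda^2\mathcal C(\theta)/2$, and taking the supremum over $\theta$ completes the proof. ∎
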